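# Zigzagging and lower bounds for projected alternating Barzilai–Borwein methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Liu and Zhou proved sublinear and R-linear rates for their quadratic regularization projected alternating Barzilai–Borwein (QRPABB) method. We give lower bounds that hold for large sets of starting points on box-constrained quadratics with nondegenerate solutions. We first treat the method with a fixed weight and the PABB method of Dai and Fletcher, both with inactive stepsize safeguards. If the Hessian is an orthogonal projector and the reduced Hessian has its spectrum in $(0,1)$, these methods zigzag on the optimal face like steepest descent. For every number $m\ge2$ of free variables, we construct open sets of strongly convex problems with arbitrarily large condition number $\kappa$ on which the convergence factor is at least $1-O(m^2/\kappa)$. This holds from almost every point of the optimal face near the solution. For the adaptive weight with the published parameters, examples in four variables show that the orders of both known rates are sharp on open sets of starting points. The example for the rate $1/k$ depends on $k$.

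**Keywords** Constrained optimization · Projected Barzilai–Borwein method · Quadratic regularization · Lower bounds · Zigzagging

## 1 Introduction

Our subject is the box-constrained problem

$$\min\ f(x)\quad s.t.\ x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is a possibly unbounded box with nonempty interior and $f$ is a convex quadratic with Hessian $Q$. We write $L_f=\|Q\|$ and denote the projection onto $\Omega$ by $P$. The solution $x_*$ is assumed to be nondegenerate: strict complementarity holds, and the reduced Hessian, the block of $Q$ belonging to the free variables, is positive definite.

Barzilai and Borwein (BB) [2] introduced two stepsizes that usually avoid the zigzagging of steepest descent. Birgin, Martínez and Raydan [3] combined the first with projections, and Dai and Fletcher [6] alternated the two in their PABB method. Huang, Liu and Zhou [10] obtained the QRPABB method by placing a quadratic regularization step before each BB step. They proved an $O(1/k)$ error bound for convex functions with bounded level sets, and R-linear convergence under the growth condition

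$$f(x)\ge f(x_*)+\tau\|x-x_*\|^2,\quad \forall\ x\in\Omega. \tag{2}$$

For fixed $L_f$ and fixed parameters, their linear factor is $1-\Theta(\tau)$. In their experiments, however, the method outperforms optimal schemes such as Nesterov's [13]. One may therefore hope for better rates, at least from typical starting points.

For unconstrained quadratics, typical and worst-case behavior do differ. Li and Sun [12] gave a BB trajectory with factor $(\kappa-1)/(\kappa+1)$, and Yang and Yuan [16] proved that this is the worst case. That trajectory starts in a null set. In two variables, almost every starting point gives R-superlinear convergence [2,5]; see Gu [8] for three variables. In four or more variables, Li, Jiang and Hong [11] gave a computer-assisted proof that the first BB stepsize converges only linearly on an open set of problems and starting points. Their result concerns the basin of one attracting cycle, rather than almost all starting points.

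The zigzagging of steepest descent was explained by Akaike [1] and Forsythe [7]; see also [14]. It was extended to other stepsizes computed from the current gradient in [9,15]. For box constraints, Crisci, Ruggiero and Zanni [4] observed that the active components of the gradient distort the second BB stepsize, and they proposed a correction.

We show that this distortion can bring back the zigzag. For fixed-weight QRPABB and for PABB, under the conventions of Section 2, we prove an analogue of Akaike's theorem on a class of problems where the second stepsize is constant (Theorem 1). We then obtain lower bounds from almost every point of the optimal face near the solution, both on this class (Theorem 2) and on open sets of strongly convex problems (Theorem 3). To our knowledge, no lower bound of order $\kappa$ on the iterations per digit was known for these methods from almost every such point. For the adaptive weight we prove a lower bound on an open set of starting points (Theorem 4).

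Section 2 describes the methods on the optimal face. Section 3 treats the zigzag and its rate. The examples are in Section 4, and Section 5 concludes.

## 2 The methods on the optimal face

For a quadratic objective, the method of [10] reads as follows.

**Algorithm 1**

Step 1. Compute $z_k=P(x_k-\nabla f(x_k)/L_k)$ and stop if $z_k=x_k$. Put
$$r_k=\frac{(z_k-x_k)^TQ(z_k-x_k)}{L_k\|z_k-x_k\|^2}.$$
If $r_k>1$, reset $z_k=x_k$.

Step 2. Let $L_{k+1}$ be $\sigma_1L_k$ if $r_k\le\sigma_2$, $L_k$ if $\sigma_2<r_k\le1$, and $\eta L_k$ if $r_k>1$.

Step 3. Put $d_k=P(z_k-\alpha_k\nabla f(z_k))-z_k$ and $x_{k+1}=z_k+\rho^id_k$, where $i\ge0$ is the least integer with
$$f(z_k+\rho^id_k)\le f_k^r+\sigma\rho^i\nabla f(z_k)^Td_k.$$

Here $\sigma,\sigma_1,\sigma_2,\rho\in(0,1)$ and $\eta>1$. The value $f_k^r\ge f(z_k)$ is the Zhang–Hager average [17] of $f(z_0),\dots,f(z_k)$, with parameters $\gamma_k\le\gamma_{\max}<1$. For $k\ge1$, let $s=x_k-z_{k-1}$. The stepsize $\alpha_k$ is $s^Ts/s^TQs$ for odd $k$ and $s^TQs/\|Qs\|^2$ for even $k$, truncated to $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$. If $Qs=0$, we take $\alpha_{\max}$.

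The *fixed-weight method* replaces Steps 1 and 2 by
$$z_k=P(x_k-\ell\nabla f(x_k)),\qquad 0\le\ell\le1/L_f.$$
The choice $\ell=1/L_f$ is used for matrix factorization in [10], and $\ell=0$ gives PABB with the above line search.

After a translation, reflections and a permutation, we can write $x=(u,w)$ with $u\in\mathbb R^m$ and

$$f(x)=\tfrac12x^TQx+c^Tw,\qquad Q=\begin{pmatrix}A&B^T\\B&C\end{pmatrix},\qquad c>0.$$

The lower bounds on $w$ are zero, and $u=0$ lies strictly within its bounds. Thus $x_*=0$ and $f(x_*)=0$. Let $0<\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $A$. For a displacement $(s,0)$, the two BB stepsizes are $1/R(s)$ and $\beta(s)$, where

$$R(s)=\frac{s^TAs}{s^Ts},\qquad \beta(s)=\frac{s^TAs}{s^T(A^2+B^TB)s}.$$

Both lie in $[1/L_f,1/\lambda_1]$. **For the fixed-weight method we always assume that $[\alpha_{\min},\alpha_{\max}]$ contains this interval, that $\sigma\le1/2$, and that $\alpha_0=1$.**

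Fix a set $N=\{(u,0):u^TAu<\zeta\}\subseteq\Omega$, with $\zeta>0$, on which $c+Bu>0$. Let $(u,0)\in N$, $g=Au\ne0$ and $0\le t\le1/R(g)$. Then

$$P\big((u,0)-t\nabla f(u,0)\big)=(u-tg,0)\in N,\qquad f(u-tg,0)\le f(u,0)-\tfrac t2\|g\|^2. \tag{3}$$

Step 3 accepts such a step without backtracking.

We state the fixed-weight results in terms of $z_0\in N$. If $0<\ell<1/\lambda_m$, then near $x_*$ the map $x_0\mapsto z_0$ is $(u,w)\mapsto((I-\ell A)u-\ell B^Tw,0)$, which has rank $m$. In that case, a statement for almost every $z_0\in N$ also holds for almost every $x_0\in\Omega$ near $x_*$.

**Lemma 1** *Suppose that $\ell\le1$, $\lambda_m<1$ and $\beta(s)\lambda_m<1$ for all $s\neq0$. If $z_0\in N$, the fixed-weight method stays in $N$, never backtracks, and never increases $f$. Let $g_j=\nabla_uf(z_{2j})$, $\theta_j=R(g_j)$, $\beta_j=\alpha_{2j}$ and $p_j(\lambda)=(1-\ell\lambda)^2(1-\beta_j\lambda)$. While $g_j\ne0$, we have $\alpha_{2j+1}=1/\theta_j$ and*

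$$g_{j+1}=p_j(A)(I-A/\theta_j)g_j,\qquad \beta_{j+1}=\beta\big((I-\ell A)(I-\beta_jA)g_j\big). \tag{4}$$

*Proof* We use induction on $j$. Steps of length $\ell$ or $\beta_j$ are shorter than $1/\lambda_m$, so (3) applies to them. Hence $\alpha_{2j+1}=1/R(g_j)$, and the free gradient at $z_{2j+1}$ is $g'=(I-\ell A)(I-\beta_jA)g_j$.

The multiplier $(1-\ell\lambda)(1-\beta_j\lambda)$ is positive and decreasing on $[\lambda_1,\lambda_m]$. Chebyshev's sum inequality therefore gives $R(g')\le R(g_j)$. Thus (3) also applies to the step of length $\alpha_{2j+1}$, and (4) follows. □

## 3 Asymptotic behavior

### 3.1 Zigzagging

In the setting of Lemma 1, put $p_{-1}=p_0$ and define

$$v_j=\frac{p_{j-1}(A)^{-1}g_j}{\|p_{j-1}(A)^{-1}g_j\|},\qquad D_j=\frac{\|(\theta_jI-A)g_j\|}{\|p_{j-1}(A)^{-1}g_j\|}.$$

With this normalization, the argument of Akaike [1] and Forsythe [7] extends to the delayed stepsize.

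**Lemma 2** *In the setting of Lemma 1, suppose that $g_0\ne0$ is not an eigenvector of $A$. Then, for all $j\ge0$, we have $0<D_j^2\le\theta_j$ and*

$$D_jv_{j+1}=(\theta_jI-A)p_{j-1}(A)v_j,\qquad v_{j+1}^Tp_{j-1}(A)v_j=0, \tag{5}$$

$$D_j/D_{j+1}=v_{j+2}^Tp_j(A)^{-1}p_{j-1}(A)v_j. \tag{6}$$

*Proof* We have $D_0>0$. If $D_j>0$, then (5) follows from (4) and $g_j^T(\theta_jI-A)g_j=0$. Both parts of (5) together give

$$\big[(\theta_{j+1}I-A)p_j(A)v_{j+1}\big]^Tp_j(A)^{-1}p_{j-1}(A)v_j=v_{j+1}^T(\theta_{j+1}I-A)p_{j-1}(A)v_j=D_j.$$

The vector in brackets has norm $D_{j+1}$. Hence $D_{j+1}>0$, this vector equals $D_{j+1}v_{j+2}$, and (6) holds. Finally, $0\prec p_{j-1}(A)\preceq I$ and $A^2\preceq A$ give $D_j^2\le\|Ag_j\|^2/\|g_j\|^2-\theta_j^2\le\theta_j$. □

We call problem (1) *tight* if $A^2+B^TB=A$ and $\lambda_m<1$. The identity holds whenever $Q^2=Q$, for example in least squares problems whose matrix has orthonormal rows. On a tight problem $\beta\equiv1$, so $L_f\ge1$ and Lemma 1 applies with
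$$p_j(\lambda)=p(\lambda):=(1-\ell\lambda)^2(1-\lambda).$$

Every $A$ with $0\prec A\prec I$ occurs in a tight problem, namely

$$f(u,w)=\tfrac12\|A^{1/2}u+(I-A)^{1/2}w\|^2+\sum_iw_i,\qquad \Omega=\mathbb R^m\times[0,1]^m. \tag{7}$$

Here $L_f=1$, and we may take $\zeta=1$. Moreover, $f\ge\frac14u^TAu-\frac12\|w\|^2+\|w\|^2$ on $\Omega$, so (2) holds with $\tau=\lambda_1/4$.

**Theorem 1** *Apply the fixed-weight method to a tight problem. Let $z_0=(u,0)\in N$, where $u\neq0$ is not an eigenvector of $A$, and let $u_i$ be the coordinates of $u$ in an orthonormal eigenbasis.*

*(i) The sequence $D_j$ is nondecreasing, every stepsize is at most $D_0^{-2}$, and*
$$f(z_k)\ge\frac12\sum_{\lambda_i<D_0^2}\lambda_i\Big(1-\frac{\lambda_i}{D_0^2}\Big)^{4k}u_i^2,\quad\forall\ k\ge0.$$

*(ii) Each of the sequences $\{\alpha_{4j+i}\}_j$, $i=0,1,2,3$, converges, and $f(z_k)^{1/k}$ has a positive limit.*

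*Proof* By (6), $D_j/D_{j+1}=v_{j+2}^Tv_j\le1$. Hence $\ell\le1\le1/\theta_j\le D_0^{-2}$. There are $2k$ steps from $z_0$ to $z_k$, and a step of length $t$ multiplies $u_i$ by $1-t\lambda_i$. This proves (i).

Since $D_j\le1$, the sequence $D_j$ has a limit $D>0$. It follows that $v_{j+2}-v_j\to0$. As $\theta_j=R(p(A)v_j)$, also $\theta_{j+2}-\theta_j\to0$.

Let $(v,\theta,\theta')$ be an accumulation point of $(v_{2j},\theta_{2j},\theta_{2j+1})$. Applying (5) twice gives
$$p(A)^2(\theta I-A)(\theta'I-A)v=D^2v.$$
The vector $v$ is not an eigenvector, because $\theta=R(p(A)v)$ and $\|(\theta I-A)p(A)v\|=D>0$. Thus the monic quadratic $(\theta-\lambda)(\theta'-\lambda)$ equals $D^2/p(\lambda)^2$ at two distinct eigenvalues. This leaves only finitely many possible pairs $(\theta,\theta')$.

A bounded sequence with vanishing increments and finitely many accumulation points converges. Hence $(\theta_{2j},\theta_{2j+1})\to(\theta,\theta')$, which proves the claim about the stepsizes. Finally,
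$$\frac{\|p(A)^{-1}g_{j+2}\|}{\|p(A)^{-1}g_j\|}=\frac{D_jD_{j+1}}{\theta_j\theta_{j+1}}.$$
Since $f(z_k)$ is monotone, we obtain $f(z_k)^{1/k}\to D/\sqrt{\theta\theta'}$. □

**Corollary 1** *On a tight problem, let $\ell>0$ and let $x_0\in\Omega$ be arbitrary. Either the fixed-weight method reaches $x_*$ in finitely many iterations, or the conclusions of Theorem 1(ii) hold.*

*Proof* Theorem 1 and formula (24) of [10] state that accumulation points of $z_k$ are stationary and that $d_k\to0$. Their proof uses the regularization step only through $f(z_k)\le f(x_k)$, so it covers fixed weights. The iterates stay in the level set of $x_0$, which is bounded. Hence $z_k\to0$ and $x_k\to0$.

Since $c>0$ and $\ell>0$, we have $z_k\in N$ for large $k$. The $w$-part of $d_k$ then vanishes, so $\alpha_k=1$ for large even $k$. Start counting at such an index. If $g_0$ is zero or an eigenvector, the method terminates by (4). Otherwise Theorem 1 applies. □

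### 3.2 Rate of convergence

The bound in Theorem 1(i) depends on the starting point. As for steepest descent [1,14], further eigenvalues restrict the limiting stepsizes and remove this dependence.

**Theorem 2** *Consider a tight problem in which $A$ has two eigenvalues $a<b$, and put*
$$K(a,b)=6+\frac1{b-a}\left[\frac ba\Big(1+(1-a)^{-6}\Big)+\frac ab\Big((1-b)^{-6}-1\Big)\right].$$
*For almost every $z_0\in N$, the fixed-weight method satisfies*
$$1-K(a,b)\lambda_1\le\lim_{k\to\infty}f(z_k)^{1/k}\le1-\lambda_1.$$

*Proof* Each unit step multiplies $f$ by at most $(1-\lambda_1)^2$, which gives the upper bound.

Each $\theta_j$ is a rational function of $g_0$, defined at all nonzero vectors that are not eigenvectors. Take $g_0$ in a plane spanned by eigenvectors for $a$ and $b$. By (4), the ratio $\xi_j$ of the $b$-coordinate of $g_j$ to its $a$-coordinate satisfies $\xi_{j+1}=-p(b)/(p(a)\xi_j)$. Thus $\xi_j$ takes every nonzero value as $g_0$ varies, and $\theta_j$ is not constant. Consequently, for almost every $z_0$, no $\theta_j$ is an eigenvalue and no eigencoordinate of any $g_j$ vanishes.

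Fix such a $z_0$. With the limits $\theta,\theta'$ from Theorem 1, put
$$\chi(\lambda)=(1-\lambda/\theta)(1-\lambda/\theta'),\qquad\pi(\lambda)=p(\lambda)^2\chi(\lambda).$$
The ratio of the $i$-th eigencoordinates of $g_{j+2}$ and $g_j$ tends to $\pi(\lambda_i)$. Since $g_j$ is bounded, $|\pi(\lambda_i)|\le1$, and hence $|\chi(\lambda_i)|\le(1-\lambda_i)^{-6}$.

The function $(1-\chi(\lambda))/\lambda$ is affine. Extrapolating it from $a$ and $b$ to $0$ gives
$$\frac1\theta+\frac1{\theta'}=\frac1{b-a}\left[\frac ba\big(1-\chi(a)\big)-\frac ab\big(1-\chi(b)\big)\right]\le K(a,b)-6.$$
All eight factors of $\pi(\lambda_1)$ lie in $[0,1]$, so $\pi(\lambda_1)\ge1-K(a,b)\lambda_1$. The first eigencoordinate alone gives $\lim f(z_k)^{1/k}\ge\pi(\lambda_1)^{1/2}\ge\pi(\lambda_1)$. □

For instance, $K(0.1,0.3)<62$. If $A$ in (7) has these two eigenvalues, almost every run from $N$ asymptotically needs $\Theta(L_f/\tau)$ iterations per digit. The constants do not depend on the dimension or on the other eigenvalues.

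## 4 Examples

### 4.1 An open set of strongly convex problems

Tightness is an equality constraint on $Q$. Without it, $D_j$ can decrease, and small losses could accumulate. We now choose a perturbation under which small values of $D_j$ are pushed upward.

Let $m\ge2$ and $0<\mu\le1/(4m)$. Put $\delta=1/(70m)$ and
$$A_0=\operatorname{diag}\Big(\mu,\frac1{2m},\frac2{2m},\dots,\frac{m-1}{2m}\Big),\qquad \psi(s)=\frac{s^TA_0^2s}{s^TA_0s}.$$
For $\ell\in[0,1]$ and unit vectors $v,v'$, define
$$\Phi(v)=\psi\big((I-\ell A_0)^3(I-A_0)^2v\big),\qquad\Gamma(v)=v^TA_0(I-A_0)^{-1}v,$$
$$G(v,v')=\big(\Phi(v)-\Phi(v')\big)\big(\Gamma(v)-\Gamma(v')\big).$$

**Lemma 3** *Let $v,v'$ be unit vectors, and let $\theta,\theta'$ be the Rayleigh quotients of $A_0$ at $p(A_0)v$ and $p(A_0)v'$. Suppose that $0\le D\le\delta$ and*
$$Dv'=(\theta I-A_0)p(A_0)v,\qquad Dv=(\theta'I-A_0)p(A_0)v',\qquad v'^Tp(A_0)v=0.$$
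*Then $G(v,v')>0$.*

*Proof* If $D=0$, then $v$ and $v'$ lie on two different coordinate axes.

If $D>0$, they have the same support, and by orthogonality it has at least two elements. Since $p\ge1/8$ on $[0,1/2]$, each eigenvalue $\lambda$ belonging to the support satisfies
$$|(\theta-\lambda)(\theta'-\lambda)|=D^2/p(\lambda)^2<(8m)^{-2}.$$
So $\lambda$ is at distance less than $1/(8m)$ from $\theta$ or from $\theta'$. The eigenvalues of $A_0$ are at least $1/(4m)$ apart. Hence the support has exactly two elements and $\theta\ne\theta'$.

In both cases, $v$ and $v'$ lie in one coordinate plane, with indices $i<i'$, and the ratio $v_{i'}^2/v_i^2\in[0,\infty]$ differs for the two vectors. On this plane, both $\Phi$ and $\Gamma$ are strictly increasing functions of that ratio. □

**Theorem 3** *Let $m\ge2$, $n=2m$ and $0<\mu\le1/(4m)$. There is a nonempty open set of positive definite matrices $Q$, with condition numbers between $1/\mu$ and $9/\mu$, for which $\lambda_1$ is simple and the following holds for every $c>0$. If $z_0\in N$ and $g_0$ is neither parallel nor orthogonal to the eigenvector for $\lambda_1$, then the fixed-weight method satisfies*
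$$\limsup_{k\to\infty}\alpha_k\le10^4m^2,\qquad\liminf_{k\to\infty}f(z_k)^{1/k}\ge1-10^4m^2\mu.$$

*Proof* For small $\epsilon>0$, we take all symmetric $Q$ with $\|Q-Q_\epsilon\|<\epsilon^2$, where
$$Q_\epsilon=\begin{pmatrix}A_0&B_\epsilon\\B_\epsilon&2I\end{pmatrix},\qquad B_\epsilon=\big(A_0-(1+\epsilon)A_0^2\big)^{1/2}.$$
All constants below, and the required smallness of $\epsilon$, depend only on $m$ and $\mu$.

The matrix $Q_0$ splits into $2\times2$ blocks with trace $2+\lambda$ and determinant $\lambda+\lambda^2$, where $\lambda$ is an eigenvalue of $A_0$. Its extreme eigenvalues therefore lie in $[2\mu/5,\mu]$ and $[2,5/2]$. This gives the claim on the condition number, and also $\ell\le1$. Since $A_0^2+B_\epsilon^2=A_0-\epsilon A_0^2$, we have, uniformly in $s$,
$$A=A_0+O(\epsilon^2),\qquad\beta(s)=1+\epsilon\psi(s)+O(\epsilon^2).$$
Thus $\lambda_1$ is simple, $g_0$ is not an eigenvector, and Lemmas 1 and 2 apply.

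*Step 1. A corrected form of $\log D_j$.* Write $\Phi_j=\Phi(v_j)$, $\Gamma_j=\Gamma(v_j)$, $G_j=G(v_j,v_{j+1})$ and $e_j=\|v_{j+2}-v_j\|$. By (4), $\beta_{j+1}=1+\epsilon\Phi_j+O(\epsilon^2)$. Also,
$$p_j(A)^{-1}p_{j-1}(A)=I+(\beta_j-\beta_{j-1})A(I-\beta_jA)^{-1}.$$
For $j\ge2$, put $T_j=(\Phi_{j-2}-\Phi_{j-1})\Gamma_j$. Then (6) gives
$$\log\frac{D_{j+1}}{D_j}\ge1-\frac{D_j}{D_{j+1}}=\tfrac12e_j^2+\epsilon T_j+O(\epsilon e_j+\epsilon^2).$$
Hence $V_j=\log D_j+\epsilon(T_j+T_{j+1})$ satisfies
$$V_{j+1}-V_j\ge\tfrac12e_j^2+\epsilon T_{j+2}-O(\epsilon e_j+\epsilon^2).$$
The functions $\Phi$ and $\Gamma$ are Lipschitz on the unit sphere, so $T_{j+2}+T_{j+3}=G_j+O(e_j+e_{j+1})$. We add two consecutive inequalities and absorb the mixed terms by Young's inequality. This yields

$$V_{j+2}-V_j\ge\tfrac14e_j^2+\epsilon G_j-O(\epsilon^2). \tag{8}$$

*Step 2. There is $\omega>0$ such that, for all small $\epsilon$, the inequality $D_j\le\delta$ implies $\max\{e_j,G_j\}\ge\omega$.* Otherwise there is a sequence of runs and indices with $\epsilon\to0$, $D_j\le\delta$, $e_j\to0$ and $\limsup G_j\le0$. Pass to a subsequence along which $\ell$, $v_j$, $v_{j+1}$ and $D_j$ converge. Then $v_{j+2}$ has the same limit as $v_j$, and by (6), $D_{j+1}$ has the same limit as $D_j$. By (5), these limits satisfy the hypotheses of Lemma 3. Thus $\lim G_j>0$, a contradiction.

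*Step 3. A lower bound for $D_j$.* By (8) and Step 2, for small $\epsilon$ we have
$$V_{j+2}\ge V_j+\omega\epsilon/2\quad\text{whenever }D_j\le\delta.$$
There is also a constant $M$ such that $|V_j-\log D_j|\le M\epsilon$ and $V_{j+2}\ge V_j-M\epsilon$ for all $j\ge2$. Along each parity class, $V_j$ therefore eventually exceeds $\log\delta-M\epsilon$, and afterwards stays above $\log\delta-2M\epsilon$. For small $\epsilon$ and all large $j$, it follows that
$$1/\theta_j\le D_j^{-2}\le e^{6M\epsilon}\delta^{-2}\le9800m^2.$$
Together with $\beta_j\le2$, this proves the first assertion.

No $g_j$ is an eigenvector, so $\theta_j>\lambda_1$ and the first eigencoordinate of $g_j$ never vanishes. For large $j$, (4) multiplies it by at least $1-(4+9800m^2)\lambda_1$. We may assume $\lambda_1\le1.01\mu$, so this factor is at least $1-10^4m^2\mu$. The second assertion follows from the monotonicity of $f(z_k)$. □

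A nondegenerate solution keeps its active set under small changes of the data, so these problems form an open set. In particular, two free variables suffice to exclude superlinear convergence from almost every point of $N$.

### 4.2 The adaptive weight

We return to Algorithm 1, with the settings of [10, Section 4.1]:

$$\sigma=10^{-4},\ \ \sigma_1=0.9,\ \ \sigma_2=0.5,\ \ \alpha_0=1,\ \ \alpha_{\max}=\alpha_{\min}^{-1}=10^{30},\ \ L_0=L_f. \tag{9}$$

The values of $\rho$, $\eta$ and $\gamma_k$ will play no role. Consider problem (7) with

$$A=\operatorname{diag}(\mu I_{m_1},\lambda I_{m_2}),\qquad\lambda=13/14,\qquad m_1,m_2\ge1. \tag{10}$$

We shall find runs whose weights are
$$L_k=0.9^{\,i_k},\qquad i_k=\min\{k,\ 10+\lfloor k/2\rfloor,\ 25\}.$$

As in the planar analyses [2,5], we follow the ratio $\xi$ of the norm of the $\lambda$-block of $Au$ to the norm of its $\mu$-block. The Rayleigh quotient of the free gradient is $(\mu+\lambda\xi^2)/(1+\xi^2)$, which increases with $\xi$. A step of length $t$ multiplies $\xi$ by $|\nu(t)|$, where
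$$\nu(t)=\frac{1-t\lambda}{1-t\mu}.$$
If $t$ is the reciprocal of the Rayleigh quotient at ratio $\xi$, then $\nu(t)=-1/\xi^2$.

Let $\nu_k=\nu(1/L_k)$, and let $W_k$ be the value of $14\xi^2$ at $x_k$. Suppose that the run lies in $N$ and that no step is rejected, truncated or shortened. Then, for even $k$,

$$W_{k+1}=\nu(1)^2\nu_k^2W_k,\qquad W_{k+2}=\frac{196\,\nu(1)^2\nu_{k+1}^2}{\nu_k^2W_k},\qquad\alpha_{k+1}=\frac{14+\nu_k^2W_k}{14\mu+\lambda\nu_k^2W_k}, \tag{11}$$

and, for all $k$,

$$r_k=\frac{14\mu+\lambda W_k}{(14+W_k)L_k}. \tag{12}$$

**Lemma 4** *Define sequences by (11) and (12), with $L_k=0.9^{\,i_k}$. There is a bounded open interval $J\subset(0,\infty)$ such that the following statements hold for all $W_0\in J$ and all sufficiently small $\mu\geq0$, uniformly in $W_0$.*

*(a) If $i_{k+1}=i_k+1$, then $r_k<1/2$. Otherwise $1/2<r_k<1$.*

*(b) $0<|\nu(1)\nu_k|<1$ for all $k$.*

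*(c) $\alpha_k<10^5$ for all odd $k$, and $\alpha_k<2$ for odd $k>30$.*

*Proof* The weight is constant for $k\ge30$. By (11), $W_{k+4}=W_k$ for these $k$, whatever the value of $\mu$. Thus (a)–(c) amount to finitely many strict inequalities. By continuity, it suffices to verify them for $\mu=0$ and one value of $W_0$. We choose $W_0$ so that $W_{20}=16/15$.

Put $b_i=\frac{13}{14}(\frac{10}9)^i-1$. For $\mu=0$ we have $\nu(1)=1/14$ and $\nu_k=-b_{i_k}$. The sequence $b_i$ is increasing, with $b_0=-1/14$, $b_1=2/63$ and $b_{i+1}=(10b_i+1)/9$. To three decimals:

| $i$ | 2 | 16 | 18 | 20 | 21 | 24 | 25 |
|---|---|---|---|---|---|---|---|
| $b_i$ | 0.146 | 4.011 | 5.187 | 6.638 | 7.486 | 10.641 | 11.935 |

This proves (b). Let $E_k=(2b_{i_k}+1)W_k$. By (12), $r_k-\frac12$ has the sign of $E_k-14$, and $r_k<1$ exactly when $b_{i_k}W_k<14$. We check (a) in four cases.

*Case 1. Even $k\le18$.* Here $W_kW_{k+2}=h_k$, where $h_k=(10+1/b_k)^2/81$. Since $h_2>h_4>\dots>h_{18}>16/15$, backward induction gives $1\le W_k\le h_k$ for $2\le k\le18$. For $2\le k\le16$ it follows that
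$$E_k\le\frac{200b_k+140+22/b_k+1/b_k^2}{81}<12.$$
The last inequality holds because the fraction is convex in $b_k$ and is below 12 at $1/7$ and at $4.1$. Moreover, $W_{18}=\frac{15}{16}h_{18}<1.21$, so $E_{18}<13.8$. Finally, $W_0=16/(81W_2)\in(1/19,1)$, so $E_0<1$.

*Case 2. Odd $k\le19$.* We have $W_k=(b_{k-1}/14)^2W_{k-1}<W_{k-1}/7$ and $2b_k+1<2(2b_{k-1}+1)$. Hence $E_k<E_{k-1}<14$.

*Case 3. Even $k\ge20$.* Now $i_{k+1}=i_k$, so $W_k$ alternates between $16/15$ and $15/16$. Thus $E_{20}>15$, and $E_k\ge\frac{15}{16}(2b_{21}+1)>14.9$ for $k\ge22$. Also $b_{i_k}W_k\le\frac{16}{15}b_{25}<13$.

*Case 4. Odd $k\ge21$.* Here $W_k=(b_{i_k}/14)^2W_{k-1}<W_{k-1}$, so $r_k<1$. Furthermore,
$$E_k\le\tfrac{16}{15}(2b_{24}+1)(b_{24}/14)^2<13.8\quad\text{for }k\le29,$$
$$E_k\ge\tfrac{15}{16}(2b_{25}+1)(b_{25}/14)^2>16.9\quad\text{for }k\ge31.$$

This proves (a). For even $k$ we have $\alpha_{k+1}=\frac{14}{13}\big(1+14/(\nu_k^2W_k)\big)$. The quantity $\nu_k^2W_k$ always exceeds $1/(196\cdot19)$, and it exceeds 130 for $k\ge30$. This gives (c). □

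**Theorem 4** *There is an absolute constant $\mu_0>0$ with the following property. For $0<\mu<\mu_0$, problem (7) with the matrix (10) has a nonempty relatively open set $U\subset\Omega$ of starting points from which Algorithm 1 with the parameters (9) satisfies*

$$f(x_k)\ge f(z_k)\ge\frac\mu4(1-16\mu)^{2k}\|x_0\|^2,\quad\forall\ k\ge0. \tag{13}$$

*The level set of each $x_0\in U$ lies in the ball of radius $2\|x_0\|$ about $x_*$. Given $\mu$ and $\epsilon>0$, one can choose $m_1,m_2$ so that $(u,0)\in U$ with probability at least $1-\epsilon$ when $u$ is uniform in the unit ball.*

*Proof* First let $x_0\in N$ with $W_0\in J$. We show by induction that the run follows (11) and (12) with the prescribed weights.

By Lemma 4(a), each regularization step is accepted and satisfies (3), and Step 2 produces the next prescribed weight. Even BB steps have length 1 and satisfy (3). For odd $k$, Lemma 4(b) shows that $\xi$ is smaller at $z_k$ than at $z_{k-1}$. The Rayleigh quotient is then smaller too, so the odd BB step satisfies (3). All BB stepsizes lie in $[1,10^5]$, so none is truncated. This completes the induction.

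The first 30 iterations multiply the $\mu$-block of $u$ by $1-O(\mu)$. Since $0.9^{-25}<14$, Lemma 4(c) shows that each later iteration multiplies it by at least $1-16\mu$. Because $J$ is bounded, the $\lambda$-block of $x_0$ has norm $O(\mu)\|x_0\|$. For small $\mu$ we therefore obtain
$$f(z_k)\ge\frac\mu3(1-16\mu)^{2k}\|x_0\|^2,\qquad f(x_0)<\mu\|x_0\|^2.$$

Next let $x_0=(u,w)\in\Omega$ be close to one of these starting points. Then $r_0<1/2$ by continuity, and $z_0=((I-A)u-B^Tw,0)$. From $z_0$ on, the run coincides with the one started at $(u-(I-A)^{-1}B^Tw,0)$, which is of the kind just treated. Hence (13) and $f(x_0)<\mu\|x_0\|^2$ hold on a relatively open set $U$ containing all points of $N$ with $W_0\in J$. The claim about the level set follows from (2) with $\tau=\mu/4$.

Finally, if $u$ is uniform in the unit ball, then $(u,0)\in N$. The variable $W_0$ is distributed as $14(\lambda/\mu)^2X_2/X_1$, where $X_1,X_2$ are independent chi-squared variables with $m_1,m_2$ degrees of freedom. Let $m_1,m_2\to\infty$ so that $14(\lambda/\mu)^2m_2/m_1$ tends to the midpoint of $J$. By the law of large numbers, $W_0\in J$ with probability tending to one. □

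**Corollary 2** *Consider Algorithm 1 with the parameters (9) on problems (1) with $n=4$ and $L_f=1$.*

*(i) For every sufficiently small $\tau>0$, some problem satisfying (2) has a nonempty open set of starting points with*
$$\liminf_{k\to\infty}\big(f(x_k)-f(x_*)\big)^{1/k}\ge1-128\,\tau/L_f.$$

*(ii) For every sufficiently large $k$, some problem has a nonempty open set of starting points with level set diameter at most $4\|x_0-x_*\|$ and*
$$f(x_k)-f(x_*)\ge\frac{L_f\|x_0-x_*\|^2}{512\,k}.$$

*Proof* Apply Theorem 4 with $m_1=m_2=1$. Take $\mu=4\tau$ for (i). For (ii), take $\mu=1/(32k)$ and use $(1-\frac1{2k})^{2k}\ge\frac14$. □

## 5 Conclusions

With the published parameters, the bound $O(1/k)$ of [10] cannot be replaced by a bound $o(1/k)$ that depends only on $L_f$ and the diameter of the level set. The order of the linear factor in $\tau$ cannot be improved either. Both statements remain true after any null set of starting points is discarded.

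For fixed weights and for PABB, with inactive safeguards, slow convergence occurs from almost every point of the optimal face near the solution, on open sets of strongly convex problems. The cause is the term $B^TB$ in the second BB stepsize, which the correction in [4] removes. For the adaptive weight we have proved an open-set bound and, in high dimension, a high-probability bound. We have not shown that an almost-everywhere bound holds in that case.
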